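# A Short Convergence Proof for Debiased Model-Agnostic Meta-Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convergence theorem of Fallah, Georgiev, Mokhtari and Ozdaglar for Stochastic Gradient Meta-Reinforcement Learning (SG-MRL). The main step of their proof shows that the meta-objective has a Lipschitz gradient. We show that this step can be omitted. Since rewards are nonnegative, the inequality $e^z\ge 1+z$ bounds the objective from below by a surrogate whose sample gradient is the SG-MRL direction. This gives a short, self-contained proof for any number of adaptation steps. The theorem is false exactly as printed, so we prove a corrected statement under the original assumptions, and we give a counterexample to each part that we change.

## 1 Introduction

Model-Agnostic Meta-Learning (MAML) [2] seeks an initial policy that performs well after a few gradient steps on a new task. In reinforcement learning, these steps are computed from sampled trajectories. Fallah et al. [1] included this sampling in the objective and proposed SG-MRL to maximize it. Their main theorem bounds the number of iterations needed to reach an approximate stationary point.

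The difficulty is that the initial parameter affects both the adapted policy and the distribution of the adaptation data. The proof in [1] writes the gradient of the objective as an expectation of sums of matrix products. It then bounds the variation of every factor and of the distribution itself. This takes seven lemmas and two auxiliary theorems, and it relies on earlier bounds for the policy Hessian.

**Contributions.** Gradient ascent needs only a quadratic *lower* bound on its objective. We obtain one from a surrogate in which the data are held fixed, so the change of distribution is handled by a single inequality. We never use the Hessian of an expected reward, a product formula for the meta-gradient, or a Lipschitz bound on that gradient. The whole argument is one lemma, one proposition and a telescoping sum (Appendices A–C).

For one adaptation step, we keep the assumptions, step-size ranges and constants $G_V,L_V$ of [1, Theorem 1]. The printed statement cannot be proved verbatim, however. It needs the following corrections.

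1. The matrix in the update must be the Jacobian of the sampled inner step. The policy Hessian estimate printed in [1] makes the update biased.
2. The $BD_o$ outer trajectories share tasks and inner batches, so $BD_o$ must be replaced by an effective batch size between $B$ and $BD_o$.
3. The $\mathcal O(1)$ factor in the iteration count must include the ratio of the largest return to the reward bound $R$. This ratio is at most $1/(1-\gamma)$.
4. In the multi-step version [1, Theorem 4], two coefficients of the smoothness constant need to be enlarged.

Proposition 2 shows that the statement fails if any one of these four points is left uncorrected.

**Related work.** The lower bound we use comes from the expectation-maximization approach to reinforcement learning of Dayan and Hinton [3]. Le Roux [4] states it in the form closest to ours, and Schulman et al. [5] develop surrogates for general stochastic computation graphs. Our contribution is to use this bound in place of the smoothness analysis of [1]. Orthogonality of score functions is a familiar tool for policy gradient methods [6]. The final telescoping argument is that of Ghadimi and Lan [7], and the effective batch size is the usual one for cluster sampling [8].

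Meta-gradient estimators that account for inner sampling go back to Al-Shedivat et al. [9] and Stadie et al. [10]. Vuorio et al. [11] showed that inserting a policy Hessian estimate biases them, so the observation behind correction 1 is theirs. Tang [12] also gives the correct estimator, and proves convergence for a biased one with smaller variance. Beikmohammadi et al. [13] study a federated problem with exact inner gradients, again through a Lipschitz bound on the meta-gradient.

## 2 Problem formulation

We follow the notation of [1]. A task $i$ is drawn from a distribution $p$ on a finite set. It is a Markov decision process with horizon $\{0,\dots,H\}$, reward $r_i$ and discount factor $\gamma\in[0,1)$. Actions are drawn from a policy $\pi_i(a|s;\theta)$ with $\theta\in\mathbb R^d$. For a trajectory $\tau=(s_0,a_0,\dots,s_H,a_H)$, put

$$\mathcal R_i^h(\tau)=\sum_{j=h}^H\gamma^jr_i(s_j,a_j),\qquad \nu_i(\tau;\theta)=\sum_{h=0}^H\mathcal R_i^h(\tau)\log\pi_i(a_h|s_h;\theta).$$

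The return is $\mathcal R_i=\mathcal R_i^0$, and $J_i(\theta)$ is its expectation under the policy with parameter $\theta$.

For a batch $\mathcal D$ of trajectories, let $\nu_i(\mathcal D;\theta)$ be the average of $\nu_i(\tau;\theta)$ over $\mathcal D$. A stochastic policy gradient step is the map

$$\Psi_i(\theta,\mathcal D)=\theta+\alpha\nabla\nu_i(\mathcal D;\theta).$$

Adaptation starts at $\theta^0=\theta$. For $t=0,\dots,\zeta-1$, it draws a batch $\mathcal D_t$ of $D_{in}$ independent trajectories with parameter $\theta^t$ and sets $\theta^{t+1}=\Psi_i(\theta^t,\mathcal D_t)$. The objective to be maximized is

$$V_\zeta(\theta)=\mathbb E\big[J_i(\theta^\zeta)\big].$$

We fix $\zeta\ge1$ and write $V=V_\zeta$.

## 3 SG-MRL as ascent on a surrogate

### 3.1 The method

A *run* $(i,\mathcal D_0,\dots,\mathcal D_{\zeta-1},\tau)$ consists of a task, its adaptation batches, and one more trajectory $\tau$ drawn with parameter $\theta^\zeta$. We write $\mathbb E_\theta$ for the expectation over a run started at $\theta$.

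A fixed run can be replayed from any $x\in\mathbb R^d$ by setting $x^0=x$ and $x^{t+1}=\Psi_i(x^t,\mathcal D_t)$. Its *surrogate* is

$$S(x)=\nu_i(\tau;x^\zeta)+\mathcal R_i(\tau)\sum_{t<\zeta}\log\pi_i(\mathcal D_t;x^t),\tag{1}$$

where $\log\pi_i(\mathcal D;\cdot)$ is the sum of the log-probabilities of all actions in $\mathcal D$.

At iteration $k$, SG-MRL draws $B$ independent tasks. For each, it adapts from $\theta_k$ with fresh data and then draws $D_o$ final trajectories. This produces $BD_o$ runs, and the update is

$$\theta_{k+1}=\theta_k+\beta Z_k,\qquad Z_k=\text{the average of }\nabla S(\theta_k)\text{ over these runs}.\tag{2}$$

### 3.2 Comparing with the printed update

For $\zeta=1$, differentiating (1) gives

$$\nabla S(\theta)=\big(I+\alpha\nabla^2\nu_i(\mathcal D_0;\theta)\big)\nabla\nu_i(\tau;\theta^1)+\mathcal R_i(\tau)\nabla\log\pi_i(\mathcal D_0;\theta).$$

Thus (2) is Algorithm 1 of [1], with its matrix $\tilde\nabla^2J_i$ taken to be $\nabla^2\nu_i$. The multi-step algorithms agree in the same way.

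This reading is the one required by the identity $\partial\Psi_i/\partial\theta=I+\alpha\tilde\nabla^2J_i$, from which the algorithm is derived in [1, Appendix C]. Section 2.1 of [1] instead defines $\tilde\nabla^2J_i$ as the batch average of

$$\nabla^2\nu_i(\tau;\theta)+\nabla\nu_i(\tau;\theta)\nabla\log\pi_i(\tau;\theta)^\top.\tag{3}$$

With that definition, the convergence theorem fails (Proposition 2).

## 4 Theoretical results

**Definition 1.** A random point $\theta$ is an $\epsilon$-first-order stationary point ($\epsilon$-FOSP) if $\mathbb E\|\nabla V(\theta)\|\le\epsilon$.

We make the three assumptions of [1]. Each holds for all tasks, states, actions and parameters.

**Assumption 1.** $0\le r_i(s,a)\le R$.

**Assumption 2.** $\|\nabla\log\pi_i(a|s;\theta)\|\le G$ and $\|\nabla^2\log\pi_i(a|s;\theta)\|\le L$.

**Assumption 3.** The map $\theta\mapsto\nabla^2\log\pi_i(a|s;\theta)$ is $\rho$-Lipschitz.

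We abbreviate

$$N=D_{in}(H+1),\qquad W=\frac{R}{(1-\gamma)^2},\qquad M=\sup_{i,\tau}\mathcal R_i(\tau).$$

Assumption 1 gives

$$\sum_{h=0}^H\mathcal R_i^h(\tau)\le W,\qquad M\le\frac R{1-\gamma}=\sqrt{RW},\qquad M\le RN.\tag{4}$$

In this notation, the constants of [1] are $\eta_G=WG$, $\eta_H=W((H+1)G^2+L)$ and $\eta_\rho=W(2(H+1)GL+\rho)$.

### 4.1 Convergence of SG-MRL

List the state-action pairs $(s_n,a_n)$ of a run in the order they are drawn, one trajectory after another. The $N$ pairs in $\mathcal D_t$ form *stage* $t$, and those in $\tau$ form stage $\zeta$. For $n$ in stage $t$, put

$$\phi_n(x)=\log\pi_i(a_n|s_n;x^t).$$

Let $G_t=2^tG$, and define $L_0=L$ and $L_{t+1}=4L_t+\alpha W\rho G_t$. The second part of the following lemma is the main step of the proof.

**Lemma 1.** *Suppose that Assumptions 1–3 hold and $\alpha\in(0,1/\eta_H]$.*

**i)** *For $n$ in stage $t$, the gradient $\nabla\phi_n$ is bounded by $G_t$ and is $L_t$-Lipschitz.*

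**ii)** *For all $x$ and $\theta$,*
$$V(x)-V(\theta)\ge\mathbb E_\theta[S(x)-S(\theta)]\qquad\text{and}\qquad\nabla V(\theta)=\mathbb E_\theta\nabla S(\theta).$$

As in [1], set $G_V=2^\zeta G(W+RN)$. Let $L_V$ be any number satisfying

$$L_V\ \ge\ WL_\zeta+N\sum_{t<\zeta}\big(RL_t+2MG_t^2\big).\tag{5}$$

For $\zeta=1$, the right side is $\alpha W^2\rho G+4WL+N(RL+2MG^2)$. Since $M\le RN$, a term-by-term comparison shows that we may take the constant of [1, Theorem 1],

$$L_V=\alpha\eta_\rho\eta_G+4\eta_H+8RN(L+NG^2).\tag{6}$$

**Proposition 1.** *Under the hypotheses of Lemma 1, the following hold for all $\theta,\delta\in\mathbb R^d$.*

**i)** $\mathbb E_\theta\|\nabla S(\theta)\|^2\le\frac{25}{16}G_V^2$.

**ii)** $V(\theta+\delta)\ge V(\theta)+\langle\nabla V(\theta),\delta\rangle-\frac{13}{24}L_V\|\delta\|^2$.

It remains to account for shared data. Let $Z,Z'$ be the values of $\nabla S(\theta)$ on two runs that share their task and adaptation batches, but have separately drawn final trajectories. Choose $\kappa\in[0,1]$ such that, for all $\theta$,

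$$\mathbb E\langle Z-\mathbb EZ,\,Z'-\mathbb EZ\rangle\le\kappa\,\mathbb E\|Z-\mathbb EZ\|^2,\qquad\text{and set}\qquad B_{\rm eff}=\frac{BD_o}{1+\kappa(D_o-1)}.$$

This is not an additional assumption. By Cauchy–Schwarz, $\kappa=1$ is always allowed, and it gives $B_{\rm eff}=B$. If $D_o=1$, or if the gradients are independent as asserted in [1, Lemma 7], we may take $B_{\rm eff}=BD_o$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\alpha\in(0,1/\eta_H]$. Run SG-MRL (2) with $\beta\in(0,1/L_V]$. For every $\epsilon>0$, there is an index*

$$k\le\frac{16M}{\beta}\min\left\{\frac1{\epsilon^2},\ \frac{B_{\rm eff}}{G_V^2L_V\beta}\right\}$$

*such that*

$$\mathbb E\|\nabla V(\theta_k)\|^2\le\frac{2G_V^2L_V\beta}{B_{\rm eff}}+\epsilon^2.$$

*The same bound holds for an index drawn uniformly from this range.*

Applying the theorem with $\epsilon/2$ and using Jensen's inequality gives the two regimes considered in [1].

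**Corollary 1.** *SG-MRL finds an $\epsilon$-FOSP in either of the following ways:*

**i)** *in $\mathcal O(\epsilon^{-2})$ iterations, with $\beta=1/L_V$ and $B_{\rm eff}\ge8G_V^2/\epsilon^2$;*

**ii)** *in $\mathcal O(\epsilon^{-4})$ iterations, with $\beta=\min\{1,\epsilon^2/(8G_V^2)\}/L_V$ and any $B,D_o\ge1$.*

**Remark 1.** The right side of (5) is linear in $D_{in}$, whereas (6) is quadratic. Theorem 1 therefore also permits larger outer steps than [1].

### 4.2 Necessity of the corrections

The conclusion stated and argued in [1] is the following, where $C$ denotes its $\mathcal O(1)$ factor and $\epsilon\in(0,1)$:

$$\mathbb E\|\nabla V(\theta_k)\|^2\le\frac{2G_V^2L_V\beta}{BD_o}+\epsilon^2\quad\text{for some}\quad k\le\frac{CR}\beta\min\left\{\frac1{\epsilon^2},\frac{BD_o}{G_V^2L_V\beta}\right\}.\tag{P}$$

When $B_{\rm eff}=BD_o$, Theorem 1 is exactly (P) with $C=16M/R$.

For general $\zeta$, the constant used in [1] is

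$$L_V=\zeta2^{\zeta-1}\alpha\eta_\rho\eta_G+(\zeta-1)2^\zeta RN\alpha\eta_\rho G+4^\zeta\big(\eta_H+RNL+2N\eta_GG\big)+2^\zeta(\zeta+2^\zeta)RN^2G^2.\tag{7}$$

Its derivation omits the Lipschitz constant of $x\mapsto x^t$ in one application of the chain rule [1, Lemma 4]. Our recursion gives $L_t=4^tL+2^{t-1}(2^t-1)\alpha W\rho G$. Hence (7) satisfies (5) once the leading coefficients $\zeta$ and $\zeta-1$ of its first two terms are replaced by $2^\zeta-1$ and $2^\zeta-2$. For $\zeta=1$ this changes nothing.

**Proposition 2.** *There are instances satisfying Assumptions 1–3, $\alpha\le1/\eta_H$ and $\beta\le1/L_V$ with each of the following properties. In i)–iii), $\zeta=1$ and $L_V$ is given by (6). In ii)–iv), the update is (2).*

**i)** *If the update uses the matrix (3), then (P) fails for every $C$, even with $D_o=1$.*

**ii)** *With $B=1$ and large $D_o$, (P) fails for every $C$.*

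**iii)** *For any given $H$ and $\gamma$, (P) requires $C\ge3M/(49R)$, even with $D_o=1$.*

**iv)** *For some $\zeta$, with $L_V$ given by (7), (P) fails for every $C$, even with $D_o=1$.*

These examples are constructed in Appendix D. They play no part in the proof of Theorem 1.

## 5 Conclusion and future work

We derived the convergence of SG-MRL from a surrogate that bounds the meta-objective from below, without proving that the objective is smooth. We also identified the parts of the original statement that must be corrected. The argument relies on the nonnegativity of rewards in Assumption 1. It would be useful to have an equally short analysis of estimators with learned baselines, whose weights can be negative.

## A Proof of Lemma 1

**Proof of i).** Fix a batch and write $\Psi=\Psi_i(\cdot,\mathcal D)$. By (4), its Jacobian $I+\alpha\nabla^2\nu_i(\mathcal D;\cdot)$ has norm at most $1+\alpha WL\le2$ and is $\alpha W\rho$-Lipschitz.

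Suppose that $\nabla f$ is bounded by $G_t$ and is $L_t$-Lipschitz. By the chain rule, $\nabla(f\circ\Psi)$ is bounded by $2G_t=G_{t+1}$ and has Lipschitz constant at most $4L_t+\alpha W\rho G_t=L_{t+1}$. Start from $f=\log\pi_i(a_n|s_n;\cdot)$ and apply this $t$ times.

**Proof of ii).** Put $c_n=\gamma^hr_i(s_n,a_n)$ if $n$ is step $h$ of the final trajectory, and $c_n=0$ otherwise. Let $w_n=\sum_{m\ge n}c_m$. Then

$$V(x)=\sum_m\mathbb E_x[c_m],\qquad S=\sum_nw_n\phi_n.$$

Let $\Delta_n=\phi_n(x)-\phi_n(\theta)$. The variable $c_m$ depends only on the run up to $a_m$. The likelihood ratio of this part of the run, started at $x$ rather than $\theta$, is $\exp\sum_{n\le m}\Delta_n$, because the task, initial-state and transition probabilities cancel. Since $c_m\ge0$ and $e^z-1\ge z$,

$$V(x)-V(\theta)=\sum_m\mathbb E_\theta\Big[c_m\big(e^{\sum_{n\le m}\Delta_n}-1\big)\Big]\ \ge\ \mathbb E_\theta\sum_nw_n\Delta_n=\mathbb E_\theta[S(x)-S(\theta)].$$

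Differentiating the first equality at $x=\theta$ gives $\nabla V(\theta)=\mathbb E_\theta\nabla S(\theta)$. The uniform gradient bounds in i) justify differentiating under the expectation. ∎

## B Proof of Proposition 1

All expectations are under $\mathbb E_\theta$. Let $\mathbb E_n$ denote conditioning on everything drawn before $a_n$, including $s_n$.

Both parts use the same estimate. Suppose that $Y_n$ is determined by the run up to $a_n$, and that $\|Y_n\|\le b_t$ and $\|\mathbb E_nY_n\|\le m_t$ in stage $t$. Then

$$\Big\|\sum_nw_nY_n\Big\|_{L^2}\le Wb_\zeta+\sum_{t<\zeta}\Big[\big(\tfrac W4+RN\big)b_t+MNm_t\Big].\tag{8}$$

Indeed, the weights in stage $\zeta$ sum to at most $W$. In a stage $t<\zeta$, all $N$ weights equal $\mathcal R_i(\tau)\le M$ and can be factored out. The martingale differences $Y_n-\mathbb E_nY_n$ are orthogonal, with second moments at most $b_t^2$, so this stage contributes at most $M(\sqrt N\,b_t+Nm_t)$. Finally, $M\sqrt N\le\sqrt{W\cdot RN}\le W/4+RN$ by (4).

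We also need the identity $\mathbb E_ne^{\Delta_n}=1$. It holds for every $x$, because $x^t$ is determined by the earlier stages and $\pi_i(\cdot|s_n;x^t)$ is a probability distribution. Differentiating it at $x=\theta$ gives $\mathbb E_n\nabla\phi_n(\theta)=0$.

**Proof of i).** Apply (8) to $Y_n=\nabla\phi_n(\theta)$, with $b_t=G_t$ and $m_t=0$. Since $\sum_{t<\zeta}G_t\le G_\zeta$,

$$\|\nabla S(\theta)\|_{L^2}\le G_\zeta\big(\tfrac54W+RN\big)\le\tfrac54G_V.$$

**Proof of ii).** Take $x=\theta+\delta$ and $Y_n=\Delta_n-\langle\nabla\phi_n(\theta),\delta\rangle$. By Lemma 1 ii),

$$V(\theta+\delta)-V(\theta)-\langle\nabla V(\theta),\delta\rangle\ge\mathbb E\sum_nw_nY_n.$$

By Lemma 1 i), $|Y_n|\le L_t\|\delta\|^2/2$ and $|\Delta_n|\le G_t\|\delta\|$. Taylor's theorem gives $0\le e^z-1-z\le z^2(1+e^z)/2$, and therefore

$$|\mathbb E_nY_n|=\mathbb E_n\big[e^{\Delta_n}-1-\Delta_n\big]\le G_t^2\|\delta\|^2.$$

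Now apply (8), using $\sum_{t<\zeta}L_t\le L_\zeta/3$ and (5):

$$\Big|\mathbb E\sum_nw_nY_n\Big|\le\frac{\|\delta\|^2}2\Big[\tfrac{13}{12}WL_\zeta+N\sum_{t<\zeta}\big(RL_t+2MG_t^2\big)\Big]\le\tfrac{13}{24}L_V\|\delta\|^2.\qquad∎$$

## C Proof of Theorem 1

Condition on $\theta_k$. By Lemma 1, $Z_k$ has mean $\nabla V(\theta_k)$. The $B$ groups of runs are independent. Expanding the variance within each group and using Proposition 1 i) bounds the variance of $Z_k$ by

$$\frac{D_o+\kappa D_o(D_o-1)}{BD_o^2}\cdot\frac{25}{16}G_V^2=\frac{25\,G_V^2}{16\,B_{\rm eff}}.$$

Put $v=G_V^2L_V\beta/B_{\rm eff}$. Apply Proposition 1 ii) with $\delta=\beta Z_k$, take expectations, and use $\beta L_V\le1$:

$$\mathbb EV(\theta_{k+1})-\mathbb EV(\theta_k)\ge\tfrac{11}{24}\beta\,\mathbb E\|\nabla V(\theta_k)\|^2-\tfrac{13}{24}\cdot\tfrac{25}{16}\beta v.$$

Sum over $0\le k<T$, where $T=\lfloor16M/(\beta\max\{\epsilon^2,v\})\rfloor+1$. Since $0\le V\le M$,

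$$\frac1T\sum_{k<T}\mathbb E\|\nabla V(\theta_k)\|^2\le\frac{24M}{11\beta T}+\frac{325}{176}v\le\frac17\max\{\epsilon^2,v\}+\frac{13}7v\le2v+\epsilon^2.$$

At least one term is no larger than this average. ∎

## D Proof of Proposition 2

Every example has one state, actions $\{0,1\}$, reward $r(a)=a$, and $d=R=D_{in}=1$. Except in iii), we take $H=0$ and $\gamma=0$.

Three of the examples use a large-batch limit. Let $m(\theta)$ be the mean update direction, which is continuous. Define the *mean orbit* by $\bar\theta_0=\theta_0$ and $\bar\theta_{k+1}=\bar\theta_k+\beta m(\bar\theta_k)$. Each direction averages $B$ bounded, conditionally independent terms. By induction on $k$, it follows that $\theta_k\to\bar\theta_k$ in probability as $B\to\infty$. Since $V'$ is bounded and continuous,

$$\text{(P) fails for large }B\text{ if }|V'(\bar\theta_k)|>\epsilon\text{ for all }k\le C/(\beta\epsilon^2).\tag{9}$$

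**The instance for i) and ii).** Take tasks $i=0,1$ with probabilities $p_0=1/3$ and $p_1=2/3$, and set

$$\pi_i(1;\theta)=Q(u_i),\qquad u_i=\tfrac i2-\theta,\qquad Q(u)=\tfrac12e^{\cos u-1}.$$

Both log-probabilities are smooth and periodic, so Assumptions 2 and 3 hold. Write $u=u_i$ and $u^+=u-\alpha\sin u$. Let $\hat J\in[0,1]$ be the average outer reward. The direction contributed by one task is

$$\hat J\,\frac{1-2Q(u)}{1-Q(u)}\sin u\qquad\text{or}\qquad\hat J\big[(1-\alpha\cos u)\sin u^++\sin u\big],$$

according as the inner action is $0$ or $1$. Using (3) adds $\alpha\sin^2u$ to the factor $1-\alpha\cos u$.

For $\alpha\le1$ and $|u|\le1/2$, each of these directions equals $u$ times a number in $[0,2]$. Hence, with $\beta=\min\{1/2,1/L_V\}$, both versions of the algorithm preserve the interval $I=[0,1/2]$.

At $\alpha=0$ we have $V=\sum_ip_iQ(u_i)$. Then $V'(0)>0>V'(1/2)$, and

$$V''=\sum_ip_iQ(u_i)(\sin^2u_i-\cos u_i)<0\quad\text{on }I.$$

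Since $V$ is smooth in $(\alpha,\theta)$, for small $\alpha>0$ it has a unique stationary point $\theta^*$ in $I$. This point is interior, and $|V'(\theta)|\ge\mu|\theta-\theta^*|$ on $I$ for some $\mu>0$.

**Proof of i).** With (3), the bias is

$$m(\theta)-V'(\theta)=\alpha\sum_ip_iQ(u_i)\sin^2u_i\;Q(u_i^+)\sin u_i^+.$$

As $\alpha\to0$, the ratio $m(\theta^*)/\alpha$ therefore tends to

$$\sum_i\big[p_iQ(u_i)\sin u_i\big]\big[Q(u_i)\sin^2u_i\big],$$

evaluated at the stationary point for $\alpha=0$. At that point, the two values of the first bracket are nonzero and opposite. Since $p_0\ne p_1$, this forces $|u_0|\ne|u_1|$. The second bracket is strictly increasing in $|u|$ on $[0,1/2]$, so the sum is nonzero.

Fix a small $\alpha>0$ with $m(\theta^*)\ne0$. Since $m(0)\ge0\ge m(1/2)$, the function $m$ has a zero $\theta_0\in I$, and $\theta_0\ne\theta^*$. The mean orbit from $\theta_0$ is constant, while $V'(\theta_0)\ne0$. Apply (9) with $\epsilon<|V'(\theta_0)|$.

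**Proof of ii).** Use (2) with $B=1$ and $\theta_0=0$. Given $\theta_k=\theta$ and the task $i$, the mean direction $m_i(\theta)$ is continuous, does not depend on $D_o$, and has the sign of $u_i$. Thus $m_1-m_0>0$ on $I$, and

$$\operatorname{Var}(Z_k\mid\theta_k)\ge c:=\tfrac29\min_I(m_1-m_0)^2>0.$$

For every $k\ge1$ and every $D_o$, it follows that

$$\mathbb E[V'(\theta_k)^2]\ge\mu^2\,\mathbb E(\theta_k-\theta^*)^2\ge\mu^2\beta^2c.$$

Also $V'(\theta_0)\ne0$. But the error bound in (P) tends to zero as $D_o\to\infty$ and $\epsilon\to0$.

**Proof of iii).** Take one task with $\pi(1;\theta)=1/(1+e^{-\theta/M})$, where $M=\sum_{h=0}^H\gamma^h$. Then $J=M\pi(1;\cdot)$, and $0.19<J'\le1/4$ on $[0,M]$. For small $\alpha$, we have $1/6\le V'\le1/3$ there. The mean orbit from $0$ thus stays in $[0,M]$ for all $k\le3M/\beta$. Apply (9) with $\epsilon=1/7$.

**Proof of iv).** We construct an instance whose curvature exceeds twice the constant (7).

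*The policy.* Fix smooth compactly supported functions $\chi$ and $b$. We require $0\le\chi\le1$, $\chi=1$ on $[-1,1]$, and

$$b(0)=0,\qquad b'(0)=1,\qquad b''(0)=-1,\qquad|b'|\le1.05.$$

Let $C_0=1+\sup|b''|$, and choose $\zeta$ with $0.18\cdot2.1^{\zeta-1}>6C_0\zeta2^\zeta$. Take $\alpha=0.9$, then a small $\lambda\in(0,1/\zeta)$, then a large $K$. Below, $\mathcal O(1)$ refers to $K\to\infty$. With $x_j=j\alpha\lambda$, define

$$\psi(x)=\lambda\chi(x)+\frac1K\sum_{j=0}^\zeta b\big(K(x-x_j)\big),\qquad\pi(1;x)=Q(x)=0.48\exp\int_0^x\psi.$$

Then $0.45\le Q\le0.5$. The two scores are $\psi$ and $-q\psi$, where $q=Q/(1-Q)\le1$ and $q'=q(1+q)\psi$. Differentiating them shows that the assumptions hold with $G=2\lambda$, $L=1.1$ and $\rho=C_0K$. Moreover $\alpha\eta_H\le1$, and the constant (7) satisfies

$$L_V\le3C_0\zeta2^\zeta\lambda K+\mathcal O(1).$$

*The curvature.* The objective $f_t$ of this task after $t$ adaptation steps satisfies $f_0=Q$ and

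$$f_{t+1}(x)=(1-Q(x))f_t(x)+Q(x)f_t\big(x+\alpha\psi(x)\big).$$

At each $x_j$ we have $(\psi,\psi',\psi'')=(\lambda,1,-K)$. For $j+t<\zeta$, writing $Q=Q(x_j)$, we obtain

$$\begin{aligned}
f_{t+1}(x_j)&=(1-Q)f_t(x_j)+Qf_t(x_{j+1}),\\
f'_{t+1}(x_j)&=(1-Q)f'_t(x_j)+1.9\,Qf'_t(x_{j+1})+\lambda Q\big(f_t(x_{j+1})-f_t(x_j)\big),\\
f''_{t+1}(x_j)&=(1-Q)f''_t(x_j)+1.9^2Qf''_t(x_{j+1})-0.9\,KQf'_t(x_{j+1})+\mathcal O(1).
\end{aligned}$$

We use induction on $t$, over the range $j+t\le\zeta$. The first line shows that $f_t(x_j)$ is nondecreasing in $j$. The second then gives $0.45\lambda\le f_t'(x_j)=\mathcal O(1)$. Since $f_0''(x_j)=\mathcal O(1)$ and $1-Q+1.9^2Q\ge2.1$, the third gives

$$f_t''(x_j)\le-0.18\cdot2.1^{t-1}\lambda K+\mathcal O(1)\qquad(t\ge1).$$

By the choice of $\zeta$, we have $f_\zeta''(0)<-2L_V$ for large $K$.

*The orbit.* Add the mirror-image task with equal probability, so that $V(x)=(f_\zeta(x)+f_\zeta(-x))/2$. This function is even, and $V''(0)<-2L_V$. For small $\theta_0>0$, we have $V'(\theta_0)<0$, and the step size $\beta=2\theta_0/|V'(\theta_0)|$ is less than $1/L_V$. The mean orbit then alternates between $\theta_0$ and $-\theta_0$. Apply (9) with $\epsilon<|V'(\theta_0)|$. ∎
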